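# A sum rule and acceleration bounds for averaged block Gauss and Gauss–Radau quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Gauss and Gauss–Radau quadratures bracket the transfer function $B^T(A+sI)^{-1}B$, and their average has been observed to be much more accurate than either rule. We explain this cancellation, assuming exact arithmetic and no deflation. For any positive semidefinite $A$, any block size $p$ and any finite number of steps, we prove a sum rule. It expresses a weighted mean square of the error of the average, relative to the width of the bracket, through the dependence of the convergence speed on $s>0$. The cancellation corresponds to a speed proportional to $\sqrt s$.

We deduce that averaging accelerates convergence if $A$ satisfies a Friedrichs inequality on the Krylov subspaces and the columns of $B$ are separated by static solutions of polynomial growth. With logarithmic weights on steps and shifts, the mean square relative error over $N$ steps is then $O(p/\log N)$, and this order in $N$ is optimal. No continuous spectrum is required. The result applies to finite discretizations of diffusion and Maxwell equations with suitable localized sources and an arbitrary conductivity between two positive constants. Versions hold for imaginary shifts (in terms of a spectral radius if $p>1$) and, for $p=1$, for the matrix exponential. We also show that a continuous spectrum of positive capacity does not by itself ensure cancellation.

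## 1 Introduction

### 1.1 Problem statement

Consider a real symmetric matrix or bounded self-adjoint operator $A$, scaled so that $0\le A\le I$, and a block $B$ of $p$ orthonormal columns. The block Lanczos algorithm on $\mathcal K_m=\operatorname{range}[B,AB,\dots,A^{m-1}B]$ approximates

$$\mathcal F(s)=B^T(A+sI)^{-1}B$$

by the block Gauss rule $\mathcal F_m$ [6]. Zimmerling, Druskin and Simoncini [18] paired it with a block Gauss–Radau rule $\tilde{\mathcal F}_m$ having $p$ nodes at zero. They proved that the two rules enclose $\mathcal F(s)$ monotonically for $s>0$. In their diffusion and Maxwell experiments, $\frac12(\mathcal F_m+\tilde{\mathcal F}_{m+1})$ was about ten times more accurate than $\mathcal F_m$ at no extra cost. They also observed gains for imaginary shifts and for $e^{-tA}$. Related pairs of rules appear in [5, 9], and the tightness of the Gauss–Radau bound is studied in [11].

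The explanation offered in [18, Appendix A] concerns $p=1$ and rests on the $m$-th root asymptotics of the two errors. Cancellation, however, depends on their ratio, which root asymptotics do not determine (section 6.4). The absorbing terminations introduced later in [4, 17] stay inside the same bracket, and their gain has been demonstrated numerically.

For operators with absolutely continuous spectrum of full multiplicity, the limiting behaviour of the Lanczos coefficients is described in [1, 2, 13]. A Cesàro version for regular measures on an interval is given in [14]. These results concern the limit $m\to\infty$ at fixed $s$. They do not cover finite matrices, the practical range in which $m\sqrt s$ is moderate, or general heterogeneous media.

To state our results, we merge the two families of rules:

$$\mathcal S_0=0,\quad \mathcal S_{2m-1}=\tilde{\mathcal F}_m,\quad \mathcal S_{2m}=\mathcal F_m,\qquad \mathcal E_k=(-1)^k(\mathcal F-\mathcal S_k).$$

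For $s>0$ the errors $\mathcal E_k$ are positive definite, and $\mathcal D_k=\mathcal E_{k-1}+\mathcal E_k$ is the computable width of the bracket. Set

$$\mathcal R_k=\mathcal D_k^{-1/2}(\mathcal E_{k-1}-\mathcal E_k)\mathcal D_k^{-1/2},\qquad \rho_k=\|\mathcal R_k\|<1 .$$

Both errors lie between $\frac12(1\pm\rho_k)\mathcal D_k$, and

$$\Big\|\mathcal F-\tfrac12(\mathcal S_{k-1}+\mathcal S_k)\Big\|\le\frac{\rho_k}{2}\|\mathcal D_k\|\le\frac{\rho_k}{1-\rho_k}\min\{\|\mathcal E_{k-1}\|,\|\mathcal E_k\|\}.$$

Thus a small $\rho_k$ means that averaging is effective, and also that $\mathcal D_k/2$ is an accurate estimate of the Gauss error. The average of [18] corresponds to odd $k$.

We measure the progress of the iteration by

$$\ell_k=\frac12\log\frac{\det\mathcal E_{k-2}}{\det\mathcal E_k},\qquad L_N=\sum_{k=2}^N\ell_k .$$

Theorem 1 is an exact identity between the $\mathcal R_k$ and $L_N-2sL_N'$, valid for every $p$. For $p=1$, with $\beta=d\log L_N/d\log s$, it gives

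$$1-2\beta-\frac2{L_N}\;\le\;\frac1{L_N}\sum_{k=2}^N\ell_k\max(\rho_{k-1},\rho_k)^2\;\le\;4\Big(1-2\beta+\frac2{L_N}\Big).$$

So once $L_N$ is large, averaging is effective in this mean sense if and only if $\beta$ is close to $1/2$.

Theorem 2 applies the identity to discretized PDEs, again for every $p$. Assuming a Friedrichs inequality and static solutions of polynomial growth that separate the sources, it gives

$$\sum_{k=2}^N\frac1k\int_{k^{-2}}^1\|\mathcal R_k(s)\|_F^2\,\frac{ds}s\le Cp\log N .$$

The total weight on the left is asymptotic to $\log^2N$. Hence the pairs $(k,s)$ with $\rho_k(s)>\varepsilon$ carry a fraction $O(p\,\varepsilon^{-2}/\log N)$ of the weight.

The idea of comparing a Lyapunov exponent with its derivative to measure the mismatch of two Weyl functions comes from the theory of ergodic operators of Kotani [8] and Deift and Simon [3]. Our identity is a finite, deterministic, matrix-valued counterpart off the spectrum, in the step-by-step form familiar from [7].

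Section 2 expresses the errors through a continued fraction, and section 3 proves the sum rule. Section 4 contains the PDE estimate and its extensions to imaginary shifts and the exponential. Section 5 treats linear convergence, and section 6 gives examples and counterexamples.

### 1.2 Notation

Inequalities between symmetric matrices refer to the Loewner order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write

$$z=\sqrt s,\qquad \vartheta=z\frac d{dz}=2s\frac d{ds},\qquad L_{K,N}=L_N-L_K,\qquad L_1=0 .$$

The shift $s$ is positive unless stated otherwise. The Lanczos blocks are $Q_i$, and $T_m$ is the block tridiagonal Lanczos matrix.

Arithmetic is exact. Whenever $\mathcal E_k$ is used, we assume that for some $m>k/2$ the first $m$ Lanczos steps exist without deflation and $T_m>0$.

## 2 Quadrature errors and the matrix S-fraction

We use the following facts from [18, sections 3 and 4]. There are positive definite $p\times p$ matrices $\gamma_i$ and $\hat\gamma_i=\hat\kappa_i^T\hat\kappa_i$, with $\hat\kappa_1=I$, such that $x=\sum_{i\le m}Q_i\hat\kappa_iu_i$ satisfies

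$$\|x\|^2=\sum_{i\le m}u_i^T\hat\gamma_iu_i,\qquad x^TAx=\sum_{i\le m}(u_i-u_{i+1})^T\gamma_i^{-1}(u_i-u_{i+1}),\tag{1}$$

where $u_{m+1}=0$. With $c_{2i-1}=\hat\gamma_i$ and $c_{2i}=\gamma_i$, the quadratures are the convergents

$$z\mathcal S_k=\Big(zc_1+\big(zc_2+\dots+(zc_k)^{-1}\cdots\big)^{-1}\Big)^{-1}.\tag{2}$$

Define the heads $H_k$ and tails $G_k$ of the fraction by

$$H_0=0,\quad H_k^{-1}=zc_k+H_{k-1},\qquad G_0=z\mathcal F,\quad G_{k-1}^{-1}=zc_k+G_k.\tag{3}$$

**Lemma 1.** *Suppose that $m$ Lanczos steps exist and $T_m>0$. For $k<2m$ we have $G_k=zV_k^T(A_k+sI)^{-1}V_k$, where $0\le A_k\le I$ and $V_k^TV_k=c_{k+1}^{-1}$. If also $k\ge1$, then*

$$zG_k\le c_{k+1}^{-1}\le c_k,\qquad \pm\vartheta G_k\le G_k,\qquad \pm\vartheta H_k\le H_k.\tag{4}$$

*For $\operatorname{Re}z>0$, the numerical ranges of $G_k^{\pm1}$ and $H_k^{\pm1}$ lie in the sector $\{\zeta\ne0:|\arg\zeta|\le|\arg z|\}$.*

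*Proof.* Let $G=zV^T(A_*+sI)^{-1}V$ with $0\le A_*\le I$, and suppose that its mass $V^TV=c^{-1}$ is invertible. Put $Y=A_*^{1/2}Vc^{1/2}$ and $A_{**}=A_*-YY^T$. Since $Vc^{1/2}$ is an isometry, $0\le A_{**}\le I$ and $Y^TY\le I$. The Woodbury formula gives

$$zc^{1/2}Gc^{1/2}=I-Y^T(A_*+sI)^{-1}Y=\big(I+Y^T(A_{**}+sI)^{-1}Y\big)^{-1}.$$

Hence $G^{-1}-zc$ has the same form as $G$, with mass $c^{1/2}Y^TYc^{1/2}\le c$.

Iterate this step from $G_0$. By expansion at infinity, the first $2m$ masses depend only on the moments $B^TA^jB$ with $j<2m$. These are shared by $\mathcal F$ and $\mathcal F_m$, so by (2) the masses are $c_1^{-1},\dots,c_{2m}^{-1}$.

The other assertions on $G_k$ follow from the corresponding properties of $z/(z^2+\lambda)$, $\lambda\ge0$. Those on $H_k$ follow from (3) by induction, since they are preserved by sums and inverses. $\square$

By (3), the matrix

$$M_k:=H_k^{-1}+G_k=H_{k-1}+G_{k-1}^{-1}$$

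can be formed from either of two consecutive indices. The Woodbury formula gives

$$H_k=M_k^{-1}+H_kM_{k+1}^{-1}H_k,\qquad G_k=M_{k+1}^{-1}+G_kM_k^{-1}G_k.\tag{5}$$

**Lemma 2.** *Let $W_k=H_1\cdots H_k$, $W_0=I$ and $X_k=H_k^{1/2}G_kH_k^{1/2}$. Then*

$$z\mathcal E_k=W_kM_{k+1}^{-1}W_k^T,\qquad z\mathcal D_k=W_{k-1}H_kW_{k-1}^T.\tag{6}$$

*The matrix $\mathcal R_k$ is orthogonally similar to $(I-X_k)(I+X_k)^{-1}$. Moreover, $\det\mathcal E_k=\det X_k\det\mathcal E_{k-1}$ and $s\mathcal E_k\le\mathcal E_{k-1}$.*

*Proof.* Start from $z\mathcal F=M_1^{-1}$ and apply the first identity in (5) repeatedly:

$$z\mathcal F=\sum_{j=1}^k(-1)^{j-1}W_{j-1}H_jW_{j-1}^T+(-1)^kW_kM_{k+1}^{-1}W_k^T .$$

This is an algebraic identity for the continued fraction with any positive definite tail $G_k$. The sum does not depend on that tail, and $M_{k+1}^{-1}\to0$ as $G_k\to0$. So the sum equals $z\mathcal S_k$, which proves (6).

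With $V=z^{-1/2}W_{k-1}H_k^{1/2}$, formula (6) becomes

$$\mathcal D_k=VV^T,\qquad \mathcal E_{k-1}=V(I+X_k)^{-1}V^T,\qquad \mathcal E_k=VX_k(I+X_k)^{-1}V^T.$$

The remaining claims follow, because $sG_k\le zc_k\le H_k^{-1}$ gives $sX_k\le I$. $\square$

## 3 The sum rule

By Lemma 2,

$$\ell_k=\operatorname{tr}\operatorname{artanh}\mathcal R_{k-1}+\operatorname{tr}\operatorname{artanh}\mathcal R_k=-\tfrac12\log\det(H_{k-1}G_{k-1}H_kG_k).\tag{7}$$

Let $\psi(x)=\operatorname{artanh}x-x$, and for $k\ge2$ put

$$w_k=\operatorname{tr}\psi(\mathcal R_{k-1})+\operatorname{tr}\psi(\mathcal R_k),\qquad \hat\rho_k=\max(\rho_{k-1},\rho_k).$$

Although $\psi$ is odd, $w_k$ turns out to be nonnegative and to behave like a square.

**Theorem 1.** *For $s>0$ the following statements hold.*

*(i) There are numbers $b_k(s)$ with $|b_k|\le\operatorname{tr}|\mathcal R_k|\le p$ such that, for $1\le K<N$,*

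$$\sum_{k=K+1}^Nw_k=L_{K,N}-2sL_{K,N}'+b_N-b_K.\tag{8}$$

*(ii) We have $0\le w_k\le\hat\rho_k^{\,2}\ell_k$. If $p=1$, then also $w_k\ge\frac14\hat\rho_k^{\,2}\ell_k$.*

*(iii) If $s\le1$, then $w_k+w_{k+1}\ge\frac{\sqrt s}{16}\|\mathcal R_k\|_F^2$.*

*Proof.* By Lemma 2, the pencils

$$(H_k^{-1}-G_k,\;M_k)\quad\text{and}\quad(H_{k-1}-G_{k-1}^{-1},\;M_k)\tag{9}$$

have the eigenvalues of $\mathcal R_k$ and $-\mathcal R_{k-1}$, respectively. Their first entries differ by $2zc_k>0$. In particular,

$$\operatorname{tr}(\mathcal R_{k-1}+\mathcal R_k)=2z\operatorname{tr}(c_kM_k^{-1})>0.\tag{10}$$

(i) Differentiating (3) gives $\vartheta(H_k^{-1})=zc_k+\vartheta H_{k-1}$ and $\vartheta(G_{k-1}^{-1})=zc_k+\vartheta G_k$. Insert (5) into the formula $-\vartheta\log\det H=\operatorname{tr}(H\,\vartheta(H^{-1}))$ to obtain

$$\begin{aligned}
-\vartheta\log\det H_k&=z\operatorname{tr}(c_kM_k^{-1})+\operatorname{tr}(M_k^{-1}\vartheta H_{k-1})-\operatorname{tr}(M_{k+1}^{-1}\vartheta H_k),\\
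-\vartheta\log\det G_{k-1}&=z\operatorname{tr}(c_kM_k^{-1})+\operatorname{tr}(M_k^{-1}\vartheta G_k)-\operatorname{tr}(M_{k-1}^{-1}\vartheta G_{k-1}).
\end{aligned}$$

With $f_k=\frac12\log(\det H_k/\det G_k)$, equation (7) reads

$$\ell_k=-\log\det H_k-\log\det G_{k-1}+f_k-f_{k-1}.$$

Adding the two derivatives and using (10), we find

$$\vartheta\ell_k=\operatorname{tr}(\mathcal R_{k-1}+\mathcal R_k)+b_k-b_{k-1},\tag{11}$$

where

$$b_k=\tfrac12\operatorname{tr}\big[(H_k^{-1}-2M_{k+1}^{-1})\vartheta H_k\big]-\tfrac12\operatorname{tr}\big[(G_k^{-1}-2M_k^{-1})\vartheta G_k\big].$$

Now $H_k^{1/2}(H_k^{-1}-2M_{k+1}^{-1})H_k^{1/2}=(I-X_k)(I+X_k)^{-1}$, while $\|H_k^{-1/2}(\vartheta H_k)H_k^{-1/2}\|\le1$ by (4). So the first trace has modulus at most $\operatorname{tr}|\mathcal R_k|$. The same argument, with $G_k$ and $H_k$ exchanged, bounds the second. Subtracting (11) from (7) and summing proves (8).

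(ii) Let $x_i$ and $y_i$ be the ordered eigenvalues of $-\mathcal R_{k-1}$ and $\mathcal R_k$. Weyl's monotonicity theorem applied to (9) gives $x_i<y_i$, and

$$\ell_k=\sum_i\int_{x_i}^{y_i}\frac{dx}{1-x^2},\qquad w_k=\sum_i\int_{x_i}^{y_i}\frac{x^2\,dx}{1-x^2}.$$

This proves the first claim and shows that $\ell_k>0$. The weight $1/(1-x^2)$ increases with $x^2$. For $p=1$, the weighted mean $w_k/\ell_k$ of $x^2$ is therefore at least its unweighted mean, which is

$$\tfrac13(x_1^2+x_1y_1+y_1^2)\ge\tfrac14\max(x_1^2,y_1^2).$$

(iii) Put

$$R=(I-X_k)(I+X_k)^{-1},\qquad C_-=H_k^{1/2}c_kH_k^{1/2},\qquad C_+=H_k^{-1/2}c_{k+1}H_k^{-1/2}.$$

Apply a congruence with $H_k^{1/2}$ to (9), and one with $H_k^{-1/2}$ to (9) at index $k+1$. Since $(I+X_k)^{-1}=\frac12(I+R)$, this yields the similarities

$$\begin{aligned}
-\mathcal R_{k-1}&\sim R-z(I+R)^{1/2}C_-(I+R)^{1/2},\\
\mathcal R_{k+1}&\sim -R+z(I-R)^{1/2}C_+(I-R)^{1/2}.
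\end{aligned}\tag{12}$$

By (4), $C_+\ge C_-^{-1}$. Let $\Pi_-$ be the spectral projection of $C_-$ for $[1,\infty)$, and let $\Pi_+=I-\Pi_-$. Then $C_\pm\ge\Pi_\pm$.

To estimate $w_k$, take $Y=R$ and the lower sign below. To estimate $w_{k+1}$, take $Y=-R$ and the upper sign. Set

$$P=z(I+Y)^{1/2}\Pi_\pm(I+Y)^{1/2},\qquad Y_u=Y\pm uP,\quad 0\le u\le1.$$

By (12), the spectrum of $Y_u$ stays in $(-1,1)$. Since $\operatorname{tr}\psi$ is monotone, the quantity being estimated is at least $\int_0^1\operatorname{tr}(P\psi'(Y_u))\,du$.

We have $\psi'(x)\ge x^2/(2(1+x))$, and $I+Y_u\le2(I+Y)$ because $z\le1$. Hence $\psi'(Y_u)\ge\frac14Y_u(I+Y)^{-1}Y_u$. In any inner product space $\int_0^1\|v+uv'\|^2du\ge\frac14\|v\|^2$, so

$$\int_0^1\operatorname{tr}(P\psi'(Y_u))\,du\ge\frac14\int_0^1\|(I+Y)^{-1/2}Y_uP^{1/2}\|_F^2\,du\ge\frac z{16}\operatorname{tr}(\Pi_\pm R^2).$$

Adding the two cases completes the proof. $\square$

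The main term on the right of (8) is a multiple of the derivative of $L_{K,N}/\sqrt s$. The progress at a single shift therefore controls the averages at all larger shifts.

**Corollary 1.** *For $0<s_0\le1$ and $1\le K<N$,*

$$\sum_{K<k<N}\int_{s_0}^1\|\mathcal R_k(s)\|_F^2\,\frac{ds}s\le64\,\frac{L_{K,N}(s_0)+2p}{\sqrt{s_0}}.$$

*Proof.* For $s\le1$, Theorem 1 gives

$$\sum_{K<k<N}\|\mathcal R_k\|_F^2\le\frac{32}{\sqrt s}\big(L_{K,N}-2sL_{K,N}'+2p\big)=-64\,s\frac d{ds}\,\frac{L_{K,N}+2p}{\sqrt s}.\tag{13}$$

Integrate against $ds/s$ and use $L_{K,N}(1)\ge0$. $\square$

## 4 Acceleration via averaging for discretized PDEs

### 4.1 Real shifts

The hypotheses of the next theorem involve only the static problem $s=0$. They are verified for diffusion and Maxwell operators in section 6.

**Theorem 2.** *Let $N\ge4$, and suppose that $2N$ Lanczos steps exist without deflation. Assume that, for some $\alpha>0$ and $a\ge0$:*

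*(F) $x^TAx\ge\alpha m^{-2}\|x\|^2$ for all $x\in\mathcal K_m$ and $m\le2N$;*

*(S) there is a block $U$ of $p$ columns with $U^TB=I$, $AU\perp\mathcal K_{2N}$ and $\|U\|\le N^a$.*

*Then, with $C$ depending only on $\alpha$ and $a$,*

$$\sum_{k=2}^N\frac1k\int_{k^{-2}}^1\|\mathcal R_k(s)\|_F^2\,\frac{ds}s\le Cp\log N.\tag{14}$$

*Proof.* Choose $J$ with $2^J\le N<2^{J+1}$, and put

$$s_j=4^{-j},\qquad\Sigma_m=\hat\gamma_1+\dots+\hat\gamma_m,\qquad\tau_m=\sum_{i\le m}\operatorname{tr}(\gamma_i\Sigma_i).$$

*Step 1: a bound on $\Sigma_m$.* By (1), the block vector $(\hat\kappa_i)_{i\le2N}$ is annihilated by all block rows of $T_{2N}$ except the last. By (S) and the Lanczos recurrence, so is $(Q_i^TU)_{i\le2N}$. Both begin with $I$, and the off-diagonal blocks of $T_{2N}$ are invertible, so they coincide. Therefore

$$I\le\Sigma_m\le U^TU\le N^{2a}I,\qquad m\le2N.\tag{15}$$

*Step 2: a bound on $\tau_m$.* We use the standard test functions for weighted Hardy inequalities [12]. For $i\le m$ let $\Gamma=\gamma_i+\dots+\gamma_m$. In (1) take $u_1=\dots=u_i=v$ and $u_l-u_{l+1}=\gamma_l\Gamma^{-1}v$ for $i\le l\le m$. Then $x^TAx=v^T\Gamma^{-1}v$ and $\|x\|^2\ge v^T\Sigma_iv$. Thus (F) gives

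$$\gamma_i+\dots+\gamma_m\le\alpha^{-1}m^2\,\Sigma_i^{-1}.$$

Also $\operatorname{tr}(\hat\gamma_i\Sigma_i^{-1})\le\log\det\Sigma_i-\log\det\Sigma_{i-1}$. Consequently

$$\tau_{2m}-\tau_m=\operatorname{tr}\Big(\Sigma_m\sum_{l=m+1}^{2m}\gamma_l\Big)+\sum_{i=m+1}^{2m}\operatorname{tr}\Big(\hat\gamma_i\sum_{l=i}^{2m}\gamma_l\Big)\le\frac{4m^2}\alpha\Big(p+\log\frac{\det\Sigma_{2m}}{\det\Sigma_m}\Big).$$

Since $\tau_1\le p/\alpha$, summation and (15) give

$$\sum_{j=0}^Js_j\tau_{2^j}\le\frac43\Big(\tau_1+\sum_{j=1}^Js_j(\tau_{2^j}-\tau_{2^{j-1}})\Big)\le Cp\log N.\tag{16}$$

*Step 3: bounds on the progress.* We claim that, for $m\le N$ and $s\le1$,

$$sL_{2m}'\le2s\tau_m+2p,\qquad L_{2m}\le2s\tau_m+2p\log\frac1s+\log\det(2\Sigma_{m+1}).\tag{17}$$

By (3), $H_{2i}\le H_{2i-1}^{-1}$. Induction then gives $M_{2i}^{-1}\le H_{2i-1}^{-1}\le z\Sigma_i$. Summing (10) over even indices, we obtain $\sum_{k\le2m}\operatorname{tr}\mathcal R_k\le2s\tau_m$. Summing (11) now gives

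$$2sL_{2m}'=2\sum_{k=1}^{2m}\operatorname{tr}\mathcal R_k-\operatorname{tr}\mathcal R_1-\operatorname{tr}\mathcal R_{2m}+b_{2m}-b_1\le4s\tau_m+4p.$$

For the second bound, note that

$$\det W_{2m}^{-1}=\prod_{i\le m}\det(I+z\gamma_iH_{2i-1}^{-1})\le e^{s\tau_m}.$$

By (4), $zM_{2m+1}\le s\Sigma_{m+1}+\hat\gamma_{m+1}\le2\Sigma_{m+1}$. So (6) gives

$$\det\mathcal E_{2m}\ge e^{-2s\tau_m}/\det(2\Sigma_{m+1}).$$

Finally, $2L_{2m}=\log\det(\mathcal E_0\mathcal E_1)-\log\det(\mathcal E_{2m-1}\mathcal E_{2m})$, where $\mathcal E_0,\mathcal E_1\le\mathcal D_1=I/s$ and $\mathcal E_{2m-1}\ge s\mathcal E_{2m}$. This proves (17).

*Step 4: summation over dyadic windows.* Let $\Delta_j=L_{2^j,2^{j+1}}(s_j)$. Then

$$\sum_{j=1}^J\Delta_j=L_{2^{J+1}}(s_J)-L_2(s_1)+\sum_{j=1}^{J-1}\big[L_{2^{j+1}}(s_j)-L_{2^{j+1}}(s_{j+1})\big].$$

By the first bound in (17), each bracket is at most $2s_j\tau_{2^j}+2p\log4$. The second bound controls $L_{2^{J+1}}(s_J)$. With (15) and (16), we obtain $\sum_j\Delta_j\le Cp\log N$.

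Corollary 1 gives

$$\sum_{2^j<k<2^{j+1}}\frac1k\int_{s_j}^1\|\mathcal R_k\|_F^2\,\frac{ds}s\le64(\Delta_j+2p).$$

Since $\|\mathcal R_k\|_F^2\le p$, the intervals $[k^{-2},s_j]$ add at most $p\log4$ per window. The omitted indices $k=2^j$ add $O(p)$ in total. Summing over $j$ proves (14). $\square$

**Remark 1.** The order $\log N$ in (14) is optimal. For the scaled Laplacian on $\mathbb Z$ with a point source, $c_1=1$ and $c_k=2$ for $k\ge2$. Write $z=\sinh\varphi$. Then $G_k=e^{-\varphi}$ and $H_k=\Phi_{k-1}/\Phi_k$ for $k\ge1$, where $\Phi_k$ equals $\cosh k\varphi$ for even $k$ and $\sinh k\varphi$ for odd $k$. Hence $\rho_k(x^2/k^2)\to e^{-2x}$ for $x>0$, and the integrals in (14) are bounded away from zero.

### 4.2 Imaginary shifts and the exponential

For $s\notin(-\infty,0]$, let $\rho_k(s)$ be the spectral radius of $\mathcal D_k^{-1}(\mathcal E_{k-1}-\mathcal E_k)$. For $p=1$ this is the modulus of the error of the average divided by $|\mathcal D_k|/2$. For $p>1$ and complex $s$ it controls generalized eigenvalues rather than a norm.

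For $p=1$, let $e_k(t)$ be the inverse Laplace transform of $\mathcal E_k$. It is $(-1)^k$ times the error of the $k$-th rule for $B^Te^{-tA}B$, and it is positive by the classical remainder formulas [6]. The time-domain counterpart of $\rho_k$ is

$$\eta_k(t)=\frac{|e_{k-1}(t)-e_k(t)|}{e_{k-1}(t)+e_k(t)}\le1.$$

**Theorem 3.** *Under the hypotheses of Theorem 2, and with $C=C(\alpha,a)$,*

$$\sum_{k=2}^N\frac1k\int_{k^{-2}}^1\rho_k(\mathrm i\omega)^6\,\frac{d\omega}\omega\le Cp\log N.\tag{18}$$

*If $p=1$, then also*

$$\sum_{k=3}^N\frac1k\int_k^{k^2}\eta_k(t)^2\,\frac{dt}t\le C\log N.\tag{19}$$

*Proof of (18).* Formula (6) extends to complex $s$. It shows that the eigenvalues defining $\rho_k$ are $(1-x)/(1+x)$, where $G_ku=xH_k^{-1}u$ for some $u\ne0$. Lemma 1 gives $|\arg x|\le|\arg s|$. Hence $\rho_k\le1$ for $\operatorname{Re}s>0$, and $\rho_k\le3$ for $|\arg s|\le3\pi/4$.

The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [16]. In the sector $0<\arg s<3\pi/4$, the positive axis has harmonic measure $1/3$ at $\mathrm i\omega$. The Poisson and Jensen inequalities therefore give

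$$\rho_k(\mathrm i\omega)^6\le81\int_0^\infty\rho_k(\omega u)^2\,dP(u),$$

where $P$ is a fixed probability measure with $\int|\log u|\,dP<\infty$. Integrating over $\omega$ and using $\rho_k\le1$ on the positive axis, we get

$$\int_{k^{-2}}^1\rho_k(\mathrm i\omega)^6\frac{d\omega}\omega\le81\int_{k^{-2}}^1\rho_k(s)^2\frac{ds}s+81\int|\log u|\,dP(u).$$

Now apply (14). $\square$

*Proof of (19).* Fix $k\ge3$, and write $r=(\mathcal E_{k-1}-\mathcal E_k)/\mathcal D_k$ and $d=e_{k-1}+e_k$. The two rules have $k$ nodes $\lambda_j\ge0$ in total, one of which is zero. Since $\mathcal D_k=O(s^{-k})$ at infinity by (6), it is a positive multiple of $\prod_j(s+\lambda_j)^{-1}$. For $s>0$ put

$$n=\sum_j\frac s{s+\lambda_j},\qquad q=\sum_j\Big(\frac s{s+\lambda_j}\Big)^2,\qquad t(s)=\frac ns .$$

Then $1\le q\le n$.

The function $e^{-st}d(t)/\mathcal D_k(s)$ is the density of a sum of independent exponential variables. It is log-concave, with mean $t(s)$ and variance $q/s^2$. A log-concave density of variance one is at least $1/8$ at its mean [10, Lemma 5.5]. Hence, at $t=t(s)$,

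$$d(t)\ge e^{st}\mathcal D_k(s)\frac s{8\sqrt q}.$$

Since $|r|\le1$ in the right half-plane, Cauchy's estimate gives $|r(s+\mathrm iy)-r(s)|\le|y|/s$. The inequality $1+xu\ge(1+u)^x$, for $0\le x\le1$ and $u\ge0$, gives

$$|\mathcal D_k(s+\mathrm iy)|\le\mathcal D_k(s)(1+y^2/s^2)^{-q/2}.$$

For $q\ge4$, Laplace inversion along the line $s+\mathrm i\mathbb R$ thus yields

$$|e_{k-1}(t)-e_k(t)-r(s)d(t)|\le e^{st}\mathcal D_k(s)\frac s{\pi(q-2)}.$$

It follows that $\eta_k(t(s))\le\rho_k(s)+6/\sqrt q$. For $q<4$ this bound is trivial.

The function $t(s)$ decreases, with $t(k^{-2})\ge k^2$, $t(1)\le k$ and $|dt|/t=(q/n)\,ds/s$. Therefore

$$\int_k^{k^2}\eta_k^2\,\frac{dt}t\le\int_{k^{-2}}^1\Big(2\rho_k^2+\frac{72}n\Big)\frac{ds}s.\tag{20}$$

It remains to bound $n$ from below. By Lemma 2,

$$L_k=\log\frac{\mathcal D_1}{\mathcal D_k}+\log\frac{\sqrt{X_1}}{1+X_1}-\log\frac{\sqrt{X_k}}{1+X_k}.$$

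Since $|\vartheta\log X_i|\le2$ by (4), we have $\vartheta L_k\le(2n-2)+2=2n$. On the other hand, (12) and $C_-C_+\ge1$ give

$$(\mathcal R_{i-1}+\mathcal R_i)+(\mathcal R_i+\mathcal R_{i+1})=z(1+\mathcal R_i)C_-+z(1-\mathcal R_i)C_+\ge2z(1-\rho_i^2).$$

Let $v_k$ be the mean of $\rho_i^2$ over $2\le i<k$. Summing and using (10) and (11), we obtain

$$4n\ge2n+2\ge z(k-2)(1-v_k).$$

We use this when $v_k\le1/2$, and $n\ge1$ otherwise. In both cases

$$\frac1n\le\frac8{(k-2)\sqrt s}+2v_k.$$

So (20) is at most $C+C\int_{k^{-2}}^1(\rho_k^2+v_k)\,ds/s$. Finally, for $i<k$,

$$\int_{k^{-2}}^1\rho_i^2\frac{ds}s\le\int_{i^{-2}}^1\rho_i^2\frac{ds}s+2\log\frac ki,\qquad\sum_{k>i}\frac{1+\log(k/i)}{k^2}\le\frac Ci.$$

Exchanging the sums over $i$ and $k$ reduces (19) to (14). $\square$

## 5 Problems with linear convergence

We now turn to the setting of [18, Appendix A], with arbitrary block size. The linear convergence rate does not determine the individual $\rho_k$, but it does determine the weighted mean in the sum rule.

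**Theorem 4.** *Suppose that the Lanczos process never deflates and that*

$$g(s)=-\lim_{m\to\infty}\frac1{2mp}\log\det\big(\mathcal F(s)-\mathcal F_m(s)\big)$$

*exists and is finite for all $s>0$. Then $g$ is positive and analytic, and*

$$\lim_{N\to\infty}\frac1{L_N}\sum_{k=2}^Nw_k=\chi(s):=1-\frac{2sg'(s)}{g(s)}.\tag{21}$$

*For $0<s\le1$,*

$$\limsup_{k\to\infty}\rho_k(s)^2\ge\chi(s),\qquad\limsup_{N\to\infty}\frac1{Np}\sum_{k\le N}\|\mathcal R_k(s)\|_F^2\le32\,\chi(s)\frac{g(s)}{\sqrt s}.\tag{22}$$

*Moreover, $\int_0^1\chi(s)\,ds/s<\infty$ if and only if $g(s)=O(\sqrt s)$ as $s\to0$.*

*Proof.* The Chebyshev bound for conjugate gradients gives $g(s)\ge2\operatorname{arsinh}\sqrt s>0$. Since $s\mathcal E_{2m+2}\le\mathcal E_{2m+1}\le s^{-1}\mathcal E_{2m}$, we have $L_N/(Np)\to g$.

By (7) and Lemma 1, the functions $L_N/(Np)$ extend holomorphically to $\mathbb C\setminus(-\infty,0]$, with imaginary parts bounded by $\pi$. They form a normal family. Hence $g$ is analytic and the derivatives converge as well.

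Now (21) follows from (8). The two bounds in (22) follow from Theorem 1(ii) and from (13). The last claim follows from $\chi\ge0$ and

$$\int_{s_0}^1\chi(s)\frac{ds}s=2\log\frac{g(s_0)}{g(1)\sqrt{s_0}}.\qquad\square$$

The upper bounds in this paper apply to odd $k$ alone, and thus to the average of [18]. The lower bounds in Theorems 1 and 4 concern odd and even $k$ together.

## 6 Examples

### 6.1 Diffusion

Let $A=\sigma^{-1/2}\nabla^T\varkappa\nabla\sigma^{-1/2}$ on $\mathbb Z^d$, scaled so that $A\le I$. The nodal coefficient $\sigma$ and the edge coefficient $\varkappa$ are arbitrary functions between two fixed positive constants. Let $B$ be supported in a fixed cube.

Vectors in $\mathcal K_m$ are supported in a cube of side $O(m)$, so (F) is the discrete Friedrichs inequality. For (S), take $U=\sigma^{1/2}h$, cut off outside a cube of side $O(N)$, where the columns of $h$ are solutions of $\nabla^T\varkappa\nabla h=0$ of polynomial growth. One can arrange $U^TB=I$ in the following cases.

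- For one nonnegative source and any $\varkappa$, take $h$ constant.
- For constant $\varkappa$ and point sources at affinely independent nodes, take $h$ affine.
- For constant $\varkappa$ and three distinct collinear nodes in the plane, use in addition $x_1x_2$ or $x_1^2-x_2^2$.

So, in the absence of deflation, (14) and (18) hold for the three-transducer model of [18, section 6.1.1] with any such $\sigma$. The time-domain bound (19) holds for each source taken alone.

The stated form of $A$ is used only within distance $2N+1$ of the sources. Beyond that region the grid may be stretched or truncated in any way that preserves $0\le A\le I$. In particular, $A$ may be a finite matrix.

### 6.2 Electromagnetic diffusion

Let $A=\sigma^{-1/2}\operatorname{curl}^T\operatorname{curl}\,\sigma^{-1/2}$ on the uniform Yee grid, with $\sigma$ and the scaling as above. A magnetic dipole is the source $\sigma^{-1/2}\operatorname{curl}^T\delta_f$, where $f$ is a face of the grid. Let $B$ be an orthonormal basis for a triple of orthogonal dipoles, or for such a triple together with a nonzero translate of it, as in [18, section 6.1.2].

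For $x\in\mathcal K_m$, the field $E=\sigma^{-1/2}x$ is supported inside a cube of side $O(m)$, and $\sigma E$ lies in the range of $\operatorname{curl}^T$. On this cube, with vanishing tangential boundary values, write $E=E_0+E_1$, where $\operatorname{curl}E_1=0$ and $E_0$ is orthogonal to the kernel of $\operatorname{curl}$. Then $E^T\sigma E_1=0$.

By separation of variables, the smallest nonzero eigenvalue of $\operatorname{curl}^T\operatorname{curl}$ on the cube is at least $cm^{-2}$. Therefore

$$\|x\|^2=E^T\sigma E\le E_0^T\sigma E_0\le Cm^2\|\operatorname{curl}E_0\|^2=Cm^2x^TAx,$$

which is (F).

For (S), consider $h(y)=v^Ty+\frac12y^TSy$ on the dual grid, with $S$ symmetric and traceless. Its discrete gradient is divergence-free, so it equals $\operatorname{curl}E_h$ for a polynomial field $E_h$. This field satisfies $\operatorname{curl}^T\operatorname{curl}E_h=0$.

The pairing of $\sigma^{1/2}E_h$ with a dipole is the corresponding component of $\nabla h$. The readings at two triples separated by $y_0\ne0$ differ by $Sy_0$, which can be any vector. The choice of $v$ then prescribes the readings at the first triple. Cutting off these fields as before gives (S). Thus, in the absence of deflation, (14) and (18) hold here as well.

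### 6.3 Continuous spectra

Let the spectral measure $\mu$ of $(A,B)$ be supported on a compact set $\Omega\subset[0,1]$ whose Green function $g_\Omega$, with pole at infinity, is continuous. Suppose that $\mu\ge\nu I$ for a scalar measure $\nu$ such that

$$\sup_\Omega|P|\le e^{o(m)}\|P\|_{L^2(\nu)}$$

uniformly over polynomials $P$ of degree at most $m$. This inequality holds for the equilibrium measure of $\Omega$. If $\Omega$ is a finite union of intervals, it also holds for every a.e. positive density [15, Chapters 3 and 4].

Galerkin optimality gives

$$v^T\mathcal E_{2m}(s)v=\min\int\frac{P(\lambda)^T\,d\mu(\lambda)\,P(\lambda)}{\lambda+s},$$

where the minimum is over vector polynomials of degree at most $m$ with $P(-s)=v$. For scalar polynomials with $P(-s)=1$, the least value of $\sup_\Omega|P|$ is $e^{-mg_\Omega(-s)+o(m)}$. Hence Theorem 4 applies with $g(s)=g_\Omega(-s)$.

**A spectrum containing $[0,\delta]$.** The Poisson formula in the half-plane $\operatorname{Re}z>0$ gives

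$$g(s)=\frac2\pi\int_{\sqrt\delta}^\infty\frac z{z^2+\omega^2}\,g_\Omega(\omega^2)\,d\omega.$$

Applying $1-\vartheta$ multiplies the integrand by $2s/(s+\omega^2)$, so $\chi(s)\le2s/\delta$. Comparison with $[0,\delta]$ gives $g(s)\le2\sqrt{s/\delta}$. By (22),

$$\limsup_{N\to\infty}\frac1{Np}\sum_{k\le N}\|\mathcal R_k(s)\|_F^2\le128\,\delta^{-3/2}s,\qquad 0<s\le1.$$

This is the reduction factor $O(g(s))$ predicted in [18]. It holds in the root mean square sense and for every block size.

**A Cantor spectrum.** Take $p=1$, and let $\mu$ be the equilibrium measure of the Julia set $\Omega\subset[0,1]$ of $\lambda\mapsto\xi\lambda(1-\lambda)$, with $\xi>4$. This measure is continuous, and $\Omega$ has positive capacity and contains $0$.

The functional equation $g(\xi s(1+s))=2g(s)$ shows that the mean of $\chi$ over $[s,\xi s(1+s)]$, in logarithmic measure, is $1-\log4/\log(\xi(1+s))$. So there are arbitrarily small $s$ with

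$$\limsup_{k\to\infty}\rho_k(s)^2\ge1-\frac{\log4}{\log\xi},$$

although $g(s)\to0$. Slow linear convergence on a continuous spectrum is therefore not enough.

### 6.4 Failure at individual steps

Take $p=1$ and $c_1=1$. Set $c_k=j$ if $k=2^j$ with $j\ge2$, and $c_k=2$ otherwise. The forms (1) then define an operator with $0\le A\le I$.

For fixed $s$, both $H_k$ and $G_k$ tend to $\sqrt{1+s}-\sqrt s$ as the distance from $k$ to the powers of two grows. By (3), $|\log(H_kG_k)|=O(\log\log k)$ for all large $k$. Lemma 2 therefore gives $g(s)=2\operatorname{arsinh}\sqrt s$, which is the rate of the full interval $[0,1]$.

Nevertheless, at the odd indices $k=2^j-1$,

$$X_k\le\frac1{sc_kc_{k+1}}=\frac1{2js}\to0 .$$

Along this subsequence, the ratio of the error of $\frac12(\mathcal F_m+\tilde{\mathcal F}_{m+1})$ to the Gauss error tends to $1/2$ for every $s>0$. Thus root asymptotics do not give a small factor at every step, and the mean over $k$ in (22) cannot be removed.

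## 7 Conclusions

The accuracy of averaged Gauss and Gauss–Radau quadrature is governed by the quantity $L_N-2sL_N'$, which measures the departure of the convergence speed from the square-root law. This holds for finite matrices and for every block size. For discretized PDEs, the static conditions (F) and (S) force cancellation at most steps and shifts, in logarithmic measure, with no smoothness of the coefficients and no information on the spectral type.

Our estimates are averages over steps, and we have not optimized their constants. Norm estimates for $p>1$ at complex shifts and in the time domain remain open, as does the effect of rounding errors.
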